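# A short proof of the incidence property for median lines with partial coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line is to be placed in the plane so as to minimize the weighted sum of the amounts by which its distances to given points exceed a threshold $r$. Brimberg, Schieweck and Schöbel showed that, if $r$ is smaller than the radius of a center line, then some optimal line has two of the points at distance exactly $r$. This holds for every norm and for the vertical distance, and for smooth norms it holds for every optimal line. They derived a finite dominating set from this property. We give a short, self-contained proof of both results. It rests on the fact that a sublevel set of a piecewise linear function lies inside the cylinder over the dual unit ball.

**Keywords** median line location, partial coverage, incidence property, finite dominating set, dual norm

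## 1 Introduction

A median line minimizes the weighted sum of distances to finitely many demand points. For every norm, some median line passes through two of the points, and for smooth norms all median lines do [MN80, Sch99, MS99]. Schöbel [Sch99] treats general norms by reduction to the vertical distance, while Plastria and Carrizosa [PC01] treat gauges by quasi-concavity.

Brimberg, Schieweck and Schöbel [BSS15] charge each point only for the part of its distance that exceeds a threshold $r$. This amounts to fitting a line to discs of radius $r$, a problem considered in the Euclidean case by Robert and Toussaint [RT94]. The main result of [BSS15] is an incidence property with an accompanying finite candidate set (Theorems 3 and 7 in the preprint version, whose numbering we cite).

Their proof, the only one we know for general norms and $r>0$, has four stages. A line is translated as in the proof of a pseudo-halving property. It is then rotated, using quasi-concavity of a fractional objective, and strict quasi-concavity for smooth norms. Next, the lines at distance $r$ from two points are counted with the help of two cones and the intermediate value theorem. Finally, a second quasi-concave program resolves a degenerate case.

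We avoid the fractional objective. On the cylinder of normalized line equations, the cost agrees with a piecewise linear function $g$ on $\mathbb R^3$. A one-line scaling inequality shows that, if the optimal value is positive, the corresponding sublevel set of $g$ lies inside this cylinder. At an optimal line with too few incidences, the level set of $g$ contains a segment centered at that line, and such a segment must consist of optimal lines. This gives both parts of the incidence property at once. The count of candidates reduces to intersecting a line with the dual unit circle.

The theorems are those of [BSS15], and the contribution here is the proof. Exchanging the roles of objective and normalization is a familiar idea for homogeneous problems. We recall it from the work of Späth and Watson [SW87] on the Euclidean problem with $r=0$. For $r>0$ the function $g$ is not homogeneous, but it satisfies an inequality that suffices. Selecting an extreme point by maximizing Euclidean length is also a standard device.

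Section 2 fixes the model, Section 3 contains the proofs, and Section 4 closes with an extension.

## 2 The model and its normalized form

Let $p_1,\dots,p_m\in\mathbb R^2$ be demand points with weights $w_i>0$, and let $r\ge0$. Coinciding points can be merged, so we take them to be distinct. Write $L_{n,c}=\{y:n^Ty=c\}$ for $n\neq 0$.

Let $k$ be a norm and $k^\circ(n)=\max\{n^Tu:k(u)\le1\}$ its dual. We use the standard formulas [Roc70]

$$k(q)=\max\{n^Tq:k^\circ(n)\le1\},\qquad \partial k(q)=\{n:k^\circ(n)=1,\ n^Tq=k(q)\}\quad(q\ne0).\tag{1}$$

Thus $\partial k(q)$ is a point or a segment. The norm is *smooth at* $q$ if it is a point, and *smooth* if this holds for all $q\neq0$. The distance from a point to a line is [Man99]

$$d(p,L_{n,c})=\frac{|n^Tp-c|}{k^\circ(n)}.\tag{2}$$

The *vertical distance* is given by (2) with $k^\circ(n):=|n_2|$. In that case a vertical line has distance $0$ from its own points and $\infty$ from all others. With $[t]^+=\max\{t,0\}$, the problem is

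$$\text{(MLPC)}\qquad z^*=\min_L\ \sum_{i=1}^m w_i\,[d(p_i,L)-r]^+ .$$

The radius of a center line is $r_{\max}=\inf_L\max_i d(p_i,L)$. We call $p_i$ a *threshold point* of $L$ if $d(p_i,L)=r$.

For $x=(n,c)\in\mathbb R^3$ put

$$a_i(x)=n^Tp_i-c,\qquad \nu(x)=k^\circ(n),\qquad g(x)=\sum_{i=1}^m w_i\,[\,|a_i(x)|-r\,]^+ .$$

Each $x$ on the cylinder $Z=\{x:\nu(x)=1\}$ represents a line. Its cost is $g(x)$, and its threshold points are those with $|a_i(x)|=r$. Every line is represented in this way, except vertical lines under the vertical distance. Two threshold points lie *on the same side* if their values $a_i(x)$ agree, which is automatic for $r=0$. Let $X$ be the set of minimizers of $g$ on $Z$.

**Lemma 1** (Existence)**.** *If $r<r_{\max}$, then $X$ is non-empty and compact, it represents exactly the optimal lines, and $z^*>0$.*

*Proof.* Since $r_{\max}>0$, the points are not collinear. Hence lines not represented in $Z$ have infinite cost, and $\sum_i w_i|a_i(x)|$ is a norm on $\mathbb R^3$. This norm exceeds $g$ by at most $r\sum_i w_i$, so $g$ has compact sublevel sets. As $Z$ is closed, $X$ is non-empty and compact. A line of cost $0$ would give $r_{\max}\le r$. □

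## 3 Incidences and a finite dominating set

The function $t\mapsto[|t|-r]^+$ is affine near every $t\ne\pm r$. This gives the following observation for $x\in Z$.

> **(A)** If $V\subseteq\mathbb R^3$ is a subspace on which $a_i$ vanishes for every threshold point $p_i$ of $x$, then the restriction of $g$ to $x+V$ is affine near $x$.

The next lemma is the key step.

**Lemma 2** (Midpoint property)**.** *Let $r<r_{\max}$ and $x\in X$. If $g(x+v)=g(x-v)=z^*$, then $x\pm v\in X$.*

*Proof.* Let $y$ be either of $x\pm v$, and suppose that $\lambda=\nu(y)>1$. Then $y/\lambda\in Z$, and since $z^*>0$,

$$z^*\le g(y/\lambda)=\frac1\lambda\sum_{i=1}^m w_i\,[\,|a_i(y)|-\lambda r\,]^+\le\frac{g(y)}{\lambda}<z^*,$$

a contradiction. So $\nu(x\pm v)\le1$. But $\nu(x+v)+\nu(x-v)\ge\nu(2x)=2$, so both points lie on $Z$, and hence in $X$. □

Call $x\in X$ *longest* if it has maximal Euclidean length in $X$. Such an element exists by Lemma 1. It is not the midpoint of two different elements of $X$, because for $v\neq0$ one of $x\pm v$ is longer than $x$.

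**Theorem 3** (Incidence property)**.** *Let $d$ be a norm distance or the vertical distance, and let $r<r_{\max}$. Then some optimal line has two distinct threshold points; indeed, every longest $x\in X$ does. If $d$ comes from a smooth norm, then every optimal line has two distinct threshold points.*

*Proof.* Suppose that $x=(n,c)\in X$ has at most one threshold point. Choose $j$ so that no point other than $p_j$ is a threshold point. By (A), $g$ is affine near $x$ on the plane $x+\ker a_j$, and an affine function on a plane is constant in some direction. So there is a vector $v=(h,h^Tp_j)$ with $h\ne0$ and $g(x\pm v)=z^*$. By Lemma 2, $x\pm v\in X$. Hence $x$ is not longest.

In the norm case we also have $k^\circ(n\pm h)=1$. Choose $u$ with $k(u)=n^Tu=1$. The two numbers $(n\pm h)^Tu$ are at most $1$ and have mean $1$, so both equal $1$. By (1), $n\pm h\in\partial k(u)$, and $k$ is not smooth. □

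To obtain a finite set of candidates, we count the lines with two prescribed threshold points. This recovers Theorem 6 of [BSS15]. For $q\neq0$ let

$$N(q)=\{n:k^\circ(n)=1,\ n^Tq=2r\}.$$

**Theorem 4** (Solution count)**.** *Let $k$ be a norm, $r>0$, and $q=p-p'\ne0$. Exactly two lines have $p$ and $p'$ at distance $r$ on the same side. The lines having them at distance $r$ on opposite sides correspond bijectively to their normals $n\in N(q)$. The set $N(q)$ is empty if $k(q)<2r$, has two elements if $k(q)>2r$, and equals $\partial k(q)$ if $k(q)=2r$.*

*Proof.* A line at distance $r$ from $p$ has a unique representation with $k^\circ(n)=1$ and $c=n^Tp-r$. The point $p'$ is at distance $r$ on the same side if and only if $n^Tq=0$, which leaves two choices of $n$. It is at distance $r$ on the opposite side if and only if $n^Tq=2r$.

By (1), the line $\{n:n^Tq=2r\}$ misses the dual unit ball if $k(q)<2r$, and touches it in $\partial k(q)$ if $k(q)=2r$. If $k(q)>2r$, it passes through the interior of the ball and therefore meets the boundary exactly twice. □

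Only the case $k(q)=2r$ can yield infinitely many lines, and a longest element of $X$ takes care of it. Below, a single point counts as a segment that is its own endpoint.

**Theorem 5** (Finite candidate set)**.** *Let $d$ come from a norm $k$, let $r\ge 0$, and let there be $m\ge2$ distinct demand points. Then some optimal line has distinct threshold points $p_j,p_l$ for which, with $q=p_j-p_l$, one of the following holds.*

1. *They lie on the same side of the line.*
2. *They lie on opposite sides, and $k(q)>2r$.*
3. *They lie on opposite sides, $k(q)=2r$, and the line has a normal that is an endpoint of $\partial k(q)$, that is, an extremal direction of the cone generated by $\partial k(q)$.*

*At most four lines satisfy these criteria for each pair of points.*

*Proof.* For $r>0$ the count follows from Theorem 4. For $r=0$ each pair determines one line.

Let $r<r_{\max}$, and let $x=(n,c)\in X$ be longest. By Theorem 3 it has at least two threshold points. If criterion 1 fails for all pairs, then $r>0$ and there are exactly two, with $a_j(x)=r$ and $a_l(x)=-r$. Thus $n\in N(q)$.

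We claim that $n$ is not the midpoint of a segment $[n-h,n+h]\subseteq N(q)$ with $h\ne0$. Otherwise $h^Tq=0$, so $v=(h,h^Tp_j)$ satisfies $a_j(v)=a_l(v)=0$. After shrinking $h$, the function $g$ is affine on $[x-v,x+v]$ by (A). This segment lies on $Z$, so $g$ is minimal at its midpoint and is therefore constant on it. Then $x\pm v\in X$, contradicting the choice of $x$. By the claim and Theorem 4, criterion 2 or 3 holds.

Now let $r\ge r_{\max}$. We use the classical fact [Sch99] that there is an $x\in Z$ with $|a_i(x)|\le r_{\max}$ for all $i$ and $a_j(x)=a_l(x)=r_{\max}$ for some $j\ne l$. Here is a proof. For collinear points, take the line through them. Otherwise $\{y:|a_i(y)|\le1\text{ for all }i\}$ is a polytope. By homogeneity the maximum of $\nu$ on it is $1/r_{\max}$, and by convexity it is attained at a vertex $y$. At least three of the numbers $a_i(y)$ equal $\pm1$, and two of these agree. So one of $\pm r_{\max}y$ serves as $x$.

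Translate this line until $a_j=a_l=r$. Then all $a_i$ lie in $[r-2r_{\max},r]\subseteq[-r,r]$. The resulting line has cost $0$ and satisfies criterion 1. □

**Remark 6** (Vertical distance)**.** Suppose that the demand points are not all on one vertical line. The same proof then yields an optimal line whose threshold points $p_j,p_l$ lie either on the same side, or on opposite sides with $q_1\neq0$. Indeed, if $q_1=0$, then $N(q)$ contains the whole line $n+\mathbb R(1,0)^T$, which the claim excludes. If $q_1\ne0$, then $N(q)$ has two elements, one for each sign of $n_2$. Again each pair gives at most four candidates.

## 4 Conclusion

The incidence property and the finite dominating set of [BSS15] follow from the local linearity of $g$ and one scaling inequality. Neither a halving property nor generalized concavity is needed.

The proof of Theorem 3 also applies to two extensions raised in [BSS15]: hyperplanes in a normed space $\mathbb R^D$, $D\ge2$, and individual thresholds $r_i\ge0$. Assume that no hyperplane has cost zero. Then the points lie in no hyperplane, and the proofs of Lemmas 1 and 2 and of (A) carry over with $r_i$ in place of $r$. Suppose that an optimal hyperplane does not have $D$ affinely independent threshold points. The common kernel of the corresponding $a_i$ (or $\ker a_1$, if there are none) then has dimension at least two, and it can replace $\ker a_j$ in the proof of Theorem 3. Hence some optimal hyperplane has $D$ affinely independent points $p_i$ at distance exactly $r_i$, and for a smooth norm every optimal hyperplane does.
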